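\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sU}{\mathscr U}
\newcommand{\sX}{\mathscr X}
\newcommand{\sD}{\mathscr D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{\bf The Price of Causality in Optimal Control\\ of Singular Volterra Integral Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Optimal feedback laws for Volterra equations use the future of the free term and of the cost. We study the smallest factor by which a controller without this information can stay above the optimal cost, when the control is charged $\int|u|^p$ and the state is charged an arbitrary nonnegative convex running cost. For the Abel equation of order $\beta\in(0,1)$ and $1<p<\infty$, this price of causality is bounded uniformly in the dimension if and only if $\beta<\min\{\frac12,\frac1p\}$. For $p\ge2$ and fully actuated equations with Lipschitz coefficients, it is finite if and only if $\beta<\frac1p$. Both results come from a square function criterion valid for every bounded causal linear system. For the Abel equation with $p=2$ and $\beta<\frac12$ the price equals $1/\cos^2(\pi\beta)$, and an explicit state feedback guarantees this ratio for all costs with Lipschitz gradient. For $\beta\ge\frac12$ we find how the price grows with the Lipschitz constant. For $p=1$, with impulsive controls, the price for the Abel equation in $\R^n$ is at most $n+1$.

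\section{Introduction.}

Fix $T>0$ and $\beta\in(0,1)$. The system studied here is
\begin{equation}\label{state}
X(t)=\varphi(t)+\int_0^t\frac{A(t,s)X(s)+B(t,s)u(s)}{(t-s)^{1-\beta}}\,ds,\qquad\text{a.e. }t\in[0,T].
\end{equation}
The state $X(t)$ lies in $\R^n$, the control $u(t)$ lies in $\R^m$, and the coefficients $A,B$ are bounded and measurable. The model case, with $m=n$, is the \emph{Abel equation}
\begin{equation}\label{abel}
X=\varphi+I^\beta u,\qquad (I^\beta u)(t)=\frac1{\Gamma(\beta)}\int_0^t\frac{u(s)}{(t-s)^{1-\beta}}\,ds.
\end{equation}
For $1<p<\infty$, and with the Euclidean norm on $\R^m$, a control is charged
\begin{equation}\label{cost}
J_d(u)=\int_0^T\Big(|u(t)|^p+f(t,X(t))\Big)dt.
\end{equation}
Each $f(t,\cdot)$ is nonnegative and convex. It may take the value $+\infty$, so convex state constraints are included. There is no terminal cost. We call $d=(\varphi,f)$ the \emph{datum} and write $J_d^*=\inf_uJ_d(u)$.

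The coefficients are known from the start, while the datum is disclosed as time passes. A \emph{causal strategy} assigns to each datum $d$ a control $\alpha(d)$ whose restriction to $(0,\sigma)$ depends only on the restriction of $d$ to $(0,\sigma)$, for every $\sigma$. Since the controller knows its own past actions, observing the past of $\varphi$ is the same as observing the past of $X$.

\medskip
\noindent{\bf Problem (C).} Find the infimum $\cP_p\in[1,\infty]$ of the constants $C\ge1$ for which some causal strategy satisfies
\begin{equation}\label{ratio}
J_d(\alpha(d))\le C\,J_d^*\qquad\text{for all data }d.
\end{equation}
We call $\cP_p$ the \emph{price of causality}, and we say that a strategy satisfying \eqref{ratio} has \emph{ratio} $C$.
\medskip

The problem arises from the work of Han--Lin--Yong \cite{HLY}. Building on Pritchard--You \cite{PY} and Lin--Yong \cite{LY}, they treated quadratic costs for \eqref{state} with $\beta>\frac12$, and removed the future of the optimal state from the formula for the optimal control. Their formula still contains the future of the free term and of the weights. They remark after their Theorem 5.3 that it could therefore be called semi-causal, and that the optimal control cannot be generated from the actual trajectory alone. Later feedback theories, such as Wang--Yong--Zhou \cite{WYZ} and Gomoyunov \cite{Gom}, also take the free term and the weights as known. Problem (C) asks how much is lost without this knowledge.

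In online optimization $C$ is called a competitive ratio. For finite dimensional systems with a fixed quadratic cost and unknown disturbances, the best ratio was obtained by Goel--Hassibi \cite{GH} and, through the Nehari problem, by Sabag--Lale--Hassibi \cite{SLH}. For unknown strongly convex costs in discrete time, Goel--Lin--Sun--Wierman \cite{GLSW} found the best ratio for the integrator, and Shi et al.\ \cite{Shi} gave a bound for finite memory. That bound depends on the modulus of strong convexity and on the sum of the norms of the memory weights. For fractional differences this sum tends to $1$ as the mesh is refined, and without strong convexity the bound then diverges for every $\beta$. The limiting case $\beta=p=1$ of \eqref{abel}--\eqref{cost} is convex function chasing, which goes back to Friedman--Linial \cite{FL}. There, ratios linear in $n$ were obtained by Argue et al.\ \cite{AGTG} and Sellke \cite{Sel}, and no ratio is uniform in $n$. We know of no earlier result on Problem (C) for singular kernels.

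We show that a sufficiently strong singularity removes the need for strong convexity and the dependence on the dimension. The results are as follows.
\begin{enumerate}
\item[(I)] For every bounded causal linear system and $1<p<\infty$, the price is bounded uniformly over any number of copies of the system if and only if a square function inequality holds. For $p=2$ this gives the price exactly (Theorem \ref{general}).
\item[(II)] For \eqref{abel} and $1<p<\infty$, the price is bounded uniformly in $n$ if and only if $\beta<\min\{\frac12,\frac1p\}$. For $p=2$ and $\beta<\frac12$ it equals $1/\cos^2(\pi\beta)$ (Theorem \ref{threshold}). For $p\ge2$, and for \eqref{state} with Lipschitz coefficients and $B(t,t)$ uniformly onto, it is finite if and only if $\beta<\frac1p$ (Corollary \ref{cor}).
\item[(III)] For $p=2$ and costs with $2L$-Lipschitz gradient, the price is attained by a causal linear feedback of $\nabla f(\cdot,X(\cdot))$ (Theorem \ref{feedback}). For \eqref{abel} with $\beta<\frac12$, the law
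\begin{equation}\label{law}
u(t)=-\frac{\cos(\pi\beta)}{2\,\Gamma(\beta)}\int_0^t\frac{\nabla f(s,X(s))}{(t-s)^{1-\beta}}\,ds
\end{equation}
has ratio $1/\cos^2(\pi\beta)$ for all $L$, $n$ and $T$ (Theorem \ref{explicit}). For \eqref{abel} with $\beta\ge\frac12$ we find the asymptotics of the price as $L\to\infty$, with the constant (Theorem \ref{asym}).
\item[(IV)] For \eqref{abel} with $p=1$ and impulsive controls, the price is at most $n+1$ for every $\beta\in(0,1)$ (Theorem \ref{one}).
\end{enumerate}
Thus, in the setting of (II), the condition $\beta>\frac1p$ that makes the state continuous \cite[Corollary 2.2]{HLY} also makes the price infinite. We do not decide whether the price is finite in a fixed dimension when $1<p<2$ and $\frac12\le\beta<\frac1p$. Apart from the feedbacks in (III), our strategies come from a compactness argument over the data.

Several ideas are borrowed. The passage to random data is Yao's principle \cite{Yao}. Martingale transforms were used in online learning by Foster--Rakhlin--Sridharan \cite{FRS}, and operator valued transforms were related to $R$-boundedness by Girardi--Weis \cite{GW}. The role of $\beta<\frac1p$ for a single truncation of a fractional integral is classical \cite{Str,SKM}. Section 5 is modelled on the theorem of Helson--Szeg\H{o} \cite{HS} and on the reduction in \cite{SLH}. Our lower bounds use late surprises, as do those in \cite{FL,GLSW}. Section 7 adapts the Steiner point method of \cite{BKLLS,AGTG,Sel}.

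Section 2 collects the tools. Section 3 proves the general criterion, and Section 4 applies it to singular kernels. Feedback laws and their asymptotics occupy Sections 5 and 6. Section 7 treats $p=1$.

\section{Preliminary Results.}

Until Section 7 we take $1<p<\infty$ and put
$$q=\frac p{p-1},\qquad c_p=\max\{p,q\}-1,\qquad\sU=L^p(0,T;\R^m),\qquad\sX=L^p(0,T;\R^n).$$
The letters $K$ and $c$ denote positive constants that may change between formulas. Let $\Pi_\sigma$ be multiplication by $\mathbf 1_{[0,\sigma)}$, and let $\Pi_\sigma^\perp=I-\Pi_\sigma$. A linear operator is \emph{causal} if it maps $\ker\Pi_\sigma$ into $\ker\Pi_\sigma$ for all $\sigma$.

By \cite[Theorem 2.3]{HLY} and Young's inequality, the solution of \eqref{state} is
\begin{equation}\label{sys}
X=\psi+\Theta u,
\end{equation}
where $\Theta:\sU\to\sX$ is bounded and causal, and $\varphi\mapsto\psi$ is a causal bijection of $\sX$ with causal inverse. We therefore use $\psi$ in place of $\varphi$, and we pose Problem (C) for \eqref{sys} with \emph{any} bounded causal $\Theta$. Its value is denoted by $\cP_p(\Theta)$.

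Precisely, a datum is a pair $d=(\psi,f)$ with $\psi\in\sX$ and $J_d^*<\infty$, where $f:[0,T]\times\R^n\to[0,\infty]$ is Lebesgue$\times$Borel measurable, and is convex and lower semicontinuous in $x$. Let $\sigma(d,d')$ be the largest $\sigma\in[0,T]$ such that $\psi(t)=\psi'(t)$ and $f(t,\cdot)=f'(t,\cdot)$ for a.e.\ $t<\sigma$. Then
\begin{equation}\label{ultra}
\sigma(d,d'')\ge\min\{\sigma(d,d'),\sigma(d',d'')\}.
\end{equation}
A strategy $\alpha$, defined on some set of data, is causal if
\begin{equation}\label{causal}
\Pi_{\sigma(d,d')}\big(\alpha(d)-\alpha(d')\big)=0\qquad\text{for all }d,d'\text{ in that set}.
\end{equation}

We use four classical facts.

\begin{lemma}\label{tools}
{\rm(i) (Burkholder \cite{Bur})} If $y_0,\dots,y_k$ is a martingale in a Hilbert space and $y_{-1}=0$, then
$\|(\sum_j|y_j-y_{j-1}|^2)^{1/2}\|_p\le c_p\|y_k\|_p$.

{\rm(ii) (Fefferman--Stein \cite{FS})} The Hardy--Littlewood maximal operator $\mathcal M$, applied to each component, is bounded on $L^a(\R;\ell^b)$ for $1<a,b<\infty$.

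{\rm(iii) (\cite[Theorem 319]{HLP})} For $|\gamma|<\frac12$, the kernel $(x/y)^\gamma/(x+y)$ defines an operator of norm $\pi/\cos(\pi\gamma)$ on $L^2(0,\infty)$.

{\rm(iv) (Arveson \cite{Arv})} Let $H,H'$ be Hilbert spaces with decreasing families of closed subspaces $H_\sigma,H'_\sigma$. Let $Z:H\to H'$ be a bounded operator with $\operatorname{dist}(Zx,H'_\sigma)\le\rho\|x\|$ for all $\sigma$ and all $x\in H_\sigma$. Then there is an operator $\cK$ with $\|Z-\cK\|\le\rho$ and $\cK H_\sigma\subset H'_\sigma$ for all $\sigma$.
\end{lemma}

Statement (iv) is the distance formula for the nest $H_\sigma\oplus H'_\sigma$, read in one corner. The distance is attained by weak compactness, and the real case follows by taking real parts.

\begin{lemma}\label{finite}
Each $J_d$ attains its infimum. Let $C\ge1$. If every finite set of data carries a causal strategy with ratio $C$, then $\cP_p(\Theta)\le C$.
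\end{lemma}

\begin{proof}
The functional $X\mapsto\int f(t,X)\,dt$ is convex, and it is lower semicontinuous by Fatou's lemma. So $J_d$ is weakly lower semicontinuous and its sublevel sets are weakly compact. Hence $\prod_d\{u:J_d(u)\le CJ_d^*\}$ is nonempty and compact. Each pair $(d,d')$ defines by \eqref{causal} a closed subset of this product. By hypothesis these subsets have the finite intersection property.
\end{proof}

We turn to fractional integrals. The substitution $w=\frac{y(x+z)}{z(x+y)}$ in the Beta integral gives
\begin{equation}\label{beta}
\frac{\sin\pi\beta}{\pi}\int_0^z\frac{(x/y)^\beta}{x+y}\,(z-y)^{\beta-1}dy=(x+z)^{\beta-1},\qquad x,z>0.
\end{equation}

\begin{lemma}\label{trunc}
Let $u\in L^1(0,T)$ and $\sigma\in[0,T)$. The only $v\in L^1(0,T)$ with $I^\beta v=\Pi_\sigma^\perp I^\beta u$ is $v=\Pi_\sigma^\perp u+\cT_\sigma u$, where
\begin{equation}\label{T}
(\cT_\sigma u)(t)=\mathbf 1_{(\sigma,T)}(t)\,\frac{\sin\pi\beta}{\pi}\int_0^\sigma\Big(\frac{\sigma-s}{t-\sigma}\Big)^\beta\frac{u(s)}{t-s}\,ds.
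\end{equation}
\end{lemma}

\begin{proof}
Put $x=\sigma-s$ and $y=t-\sigma$. The kernel in \eqref{T} has integral $1$ over $y>0$, so $\cT_\sigma u\in L^1$. By \eqref{beta} and Fubini's theorem, $I^\beta\cT_\sigma u=\Pi_\sigma^\perp I^\beta\Pi_\sigma u$. Uniqueness holds because $I^{1-\beta}I^\beta$ is ordinary integration.
\end{proof}

For $\nu>0$ let $e_\nu$ be the function with Laplace transform $\nu/(z^\beta+\nu)$. By the complete monotonicity of the Mittag-Leffler function \cite{Pol}, $e_\nu$ is a probability density on $(0,\infty)$. Since $e_\nu(t)=\nu^{1/\beta}e_1(\nu^{1/\beta}t)$, it is an approximate identity as $\nu\to\infty$. Put $D_\nu F=\nu(F-e_\nu*F)$. Comparing Laplace transforms gives
\begin{equation}\label{yosida}
D_\nu I^\beta w=e_\nu*w,\qquad I^\beta D_\nu F=e_\nu*F
\end{equation}
for finite measures $w$ and integrable functions $F$.

The next hypothesis lets us pass between \eqref{state} and \eqref{abel}.

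\medskip
\noindent{\bf(A1)} The maps $A(\cdot,s)$ and $B(\cdot,s)$ are Lipschitz on $[s,T]$, uniformly in $s$, and $B(t,t)B(t,t)^\top\ge\delta I$ for some $\delta>0$ and all $t$.

\begin{lemma}\label{compare}
Let {\rm(A1)} hold. On any set of data $(\psi,f)$, the prices for \eqref{state} and for \eqref{abel} in $\R^n$ differ at most by a factor that depends only on $A,B,\beta,p,T$.
\end{lemma}

\begin{proof}
Applying $I^{1-\beta}$ to $\int_0^tB(t,s)(t-s)^{\beta-1}u(s)ds$ gives $\int_0^tk(t,s)u(s)ds$, where
$$k(t,s)=\frac1{\Gamma(1-\beta)}\int_0^1B\big(s+r(t-s),s\big)\,r^{\beta-1}(1-r)^{-\beta}dr.$$
This kernel is Lipschitz in $t$, and $B_0(t):=k(t,t)=\Gamma(\beta)B(t,t)$. So the original integral equals $I^\beta\tilde Bu$ with $\tilde B=B_0+V$, where $V$ is the Volterra operator with the bounded kernel $\partial_tk$. Define $\tilde A$ from $A$ in the same way. Then $X=\Theta u$ is the unique solution of $X=I^\beta(\tilde AX+\tilde Bu)$.

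Let $B_0^+=B_0^\top(B_0B_0^\top)^{-1}$. The operator $\tilde B^+=B_0^+(I+VB_0^+)^{-1}$ is a bounded causal right inverse of $\tilde B$. Hence the bounded causal operators $\cW=\tilde A\Theta+\tilde B$ and $\cW'=\tilde B^+(I-\tilde AI^\beta)$ satisfy
$$\Theta=I^\beta\cW,\qquad I^\beta=\Theta\cW'.$$
If $J_d^0$ is the cost for \eqref{abel}, it follows that $J_d(\cW'w)\le KJ_d^0(w)$ and $J_d^0(\cW u)\le KJ_d(u)$. Composition with $\cW'$ or $\cW$ therefore carries a causal strategy with ratio $C$ for one equation to a causal strategy with ratio $K^2C$ for the other.
\end{proof}

\section{A Criterion for General Causal Systems.}

We say that a control $v$ \emph{catches up with $u$ at time $\sigma$} if
\begin{equation}\label{catch}
\Pi_\sigma v=0,\qquad\Theta v=\Pi_\sigma^\perp\Theta u.
\end{equation}
Such a control is idle before $\sigma$ and has the same effect as $u$ afterwards. Let $M_N\in[0,\infty]$ be the infimum of the constants $M$ with the following property: for all $u_1,\dots,u_N\in\sU$ and $\sigma_1,\dots,\sigma_N\in[0,T)$ there are $v_k\in\sU$, catching up with $u_k$ at $\sigma_k$, such that
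\begin{equation}\label{square}
\Big\|\Big(\sum_k|v_k|^2\Big)^{1/2}\Big\|_{L^p(0,T)}\le M\,\Big\|\Big(\sum_k|u_k|^2\Big)^{1/2}\Big\|_{L^p(0,T)}.
\end{equation}
Put $M_\infty=\sup_NM_N$. Let $\Theta_N$ be the system made of $N$ copies of $\Theta$, with the Euclidean norm on $\R^{mN}$. Its running costs may couple the copies.

\begin{theorem}\label{general}
Let $1<p<\infty$, and let $\Theta:\sU\to\sX$ be bounded and causal. For every $N$,
$$M_N^p\le\cP_p(\Theta_N)\le\max\big\{1,(c_p^2M_\infty)^p\big\}.$$
Thus $\sup_N\cP_p(\Theta_N)<\infty$ if and only if $M_\infty<\infty$. For $p=2$ one has $\cP_2(\Theta_N)=\max\{1,M_1^2\}$ for every $N$.
\end{theorem}

\begin{proof}
\emph{Step 1: the lower bound.} Fix $u_k$ and $\sigma_k$. For $\epsilon\in\{\pm1\}^N$ define a datum $d_\epsilon$ for $\Theta_N$ as follows. The $k$-th block of $\psi$ is $-\epsilon_k\Pi_{\sigma_k}^\perp\Theta u_k$. The cost $f(t,x)$ is $0$ if $x_k=0$ for all $k$ with $\sigma_k\le t$, and is $+\infty$ otherwise. The control $(\epsilon_ku_k)_k$ shows that
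$$J^*_{d_\epsilon}\le\Big\|\Big(\sum_k|u_k|^2\Big)^{1/2}\Big\|_p^p.$$
Let $\alpha=(\alpha_k)_k$ be a causal strategy with ratio $C$, and let $v_k$ be the average of $\epsilon_k\alpha_k(d_\epsilon)$ over $\epsilon$. Changing $\epsilon_k$ does not change the datum before $\sigma_k$, so $\Pi_{\sigma_k}v_k=0$. Since the costs are finite, $\Theta v_k=\Theta u_k$ after $\sigma_k$. Thus $v_k$ catches up with $u_k$. The vectors $(\epsilon_k\alpha_k)_k$ and $(\alpha_k)_k$ have the same Euclidean norm, so convexity gives \eqref{square} with $M^p=C$.

\emph{Step 2: random data.} Splitting controls into their $N$ blocks shows that $\Theta_N$ and $\Theta$ have the same $M_\infty$. So it suffices to prove the upper bound for $\Theta$. Let $M_\infty<M<\infty$ and $C=\max\{1,(c_p^2M)^p\}$. Let $\Omega$ be a finite set of data, with a probability that gives positive mass to each point. We construct a causal strategy $u$ on $\Omega$ with
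\begin{equation}\label{mean}
\E\,J_d(u(d))\le C\,\E\,J_d^*.
\end{equation}

Choose $0=\tau_0<\dots<\tau_\ell=T$ containing all the numbers $\sigma(d,d')$ for $d,d'\in\Omega$. For $0\le k<\ell$, the condition $\sigma(d,d')\ge\tau_{k+1}$ is an equivalence relation by \eqref{ultra}. Its classes generate a $\sigma$-field $\mathcal F_k$, which increases with $k$. Let $\E_k$ be the conditional expectation given $\mathcal F_k$, and put $\E_{-1}=0$ and $\Delta_k=\E_k-\E_{k-1}$. These operators act on the variable $d$, so they commute with $\Theta$ and $\Pi_\sigma$.

Let $y(d)$ minimize $J_d$, and let $Y=\psi+\Theta y$. For each $d$ choose controls $v_k(d)$, catching up with $(\Delta_ky)(d)$ at $\tau_k$, that satisfy \eqref{square}. Define
\begin{equation}\label{strategy}
u=\sum_{k=0}^{\ell-1}\Delta_kv_k,\qquad X=\psi+\Theta u.
\end{equation}
By \eqref{catch} and $\Delta_k^2=\Delta_k$,
$$\Pi_{\tau_k}\Delta_kv_k=0,\qquad\Theta\Delta_kv_k=\Pi^\perp_{\tau_k}\Theta\Delta_ky.$$
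On $(\tau_k,\tau_{k+1})$ only the terms with index at most $k$ contribute to \eqref{strategy}. So $u$ is $\mathcal F_k$-measurable there, which proves \eqref{causal}. On the same interval $\Theta u=\E_k\Theta y$, while $\psi(t)$ and $f(t,\cdot)$ are $\mathcal F_k$-measurable for a.e.\ $t$. Hence $X(t)=\E_kY(t)$, and Jensen's inequality gives
\begin{equation}\label{jensen}
\E\int_0^Tf(t,X)\,dt\le\E\int_0^Tf(t,Y)\,dt.
\end{equation}

Fix $t$. For every random vector $z$, Lemma \ref{tools}(i) with exponent $q$ gives
$$\E\langle u(t),z\rangle=\E\sum_k\langle v_k(t),\Delta_kz\rangle\le c_p\Big\|\Big(\sum_k|v_k(t)|^2\Big)^{1/2}\Big\|_{L^p(\Omega)}\|z\|_{L^q(\Omega)}.$$
We take the supremum over $z$ and integrate in $t$. Then we use \eqref{square}, and Lemma \ref{tools}(i) with exponent $p$:
$$\E\|u\|_p^p\le c_p^p\,\E\Big\|\Big(\sum_k|v_k|^2\Big)^{1/2}\Big\|_p^p\le(c_pM)^p\,\E\Big\|\Big(\sum_k|\Delta_ky|^2\Big)^{1/2}\Big\|_p^p\le(c_p^2M)^p\,\E\|y\|_p^p.$$
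Together with \eqref{jensen} this proves \eqref{mean}.

\emph{Step 3: separation.} Let $\mathcal S$ be the set of $z\in\R^\Omega$ such that some causal strategy $u$ on $\Omega$ has $J_d(u(d))\le z_d$ for all $d$. It lies in $[0,\infty)^\Omega$ and is stable under increasing coordinates. It is convex, it is nonempty by Step 2, and it is closed by weak compactness and lower semicontinuity. Suppose that $z^0=(CJ_d^*)_d$ is not in $\mathcal S$. Then some $w\in[0,\infty)^\Omega$ satisfies
$$\langle w,z^0\rangle<\inf_{z\in\mathcal S}\langle w,z\rangle.$$
Since $\mathcal S\subset[0,\infty)^\Omega$, this persists when a small positive number is added to each coordinate of $w$. Normalizing $w$ to a probability then contradicts \eqref{mean}. So $z^0\in\mathcal S$, and Lemma \ref{finite} gives $\cP_p(\Theta)\le C$. Now let $M\downarrow M_\infty$.

For $p=2$ we have $c_2=1$, and the squares of both sides of \eqref{square} are sums over $k$. Hence $M_N=M_1$ for all $N$, and the last assertion follows.
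\end{proof}

\section{The Threshold for Singular Kernels.}

\begin{theorem}\label{threshold}
Let $0<\beta<1$ and $1<p<\infty$, and let $\cP_p$ be the price for the Abel equation \eqref{abel} in $\R^n$.

{\rm(i)} If $\beta<\min\{\frac12,\frac1p\}$, then $\cP_p$ is bounded by a constant depending only on $\beta$ and $p$.

{\rm(ii)} If $\beta<\frac12$, then $\cP_2=1/\cos^2(\pi\beta)$ for all $n$ and $T$.

{\rm(iii)} If $\beta\ge\frac1p$, then $\cP_p=\infty$ for every $n$.

{\rm(iv)} If $\beta>\frac12$, then $\cP_p\ge c\,n^{p(\beta-1/2)}$. If $\beta=\frac12$, then $\cP_p\ge c\,(\log n)^{p/2}$. Here $c>0$ depends only on $\beta$ and $p$.
\end{theorem}

\begin{proof}
The system consists of $n$ copies of the scalar operator $\Theta=I^\beta$. By Lemma \ref{trunc}, the only control that can catch up with $u$ at $\sigma$ is $\Pi_\sigma^\perp u+\cT_\sigma u$. We estimate $M_N$ and apply Theorem \ref{general}.

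(i) The hypothesis allows us to choose $r$ with $\frac1{1-\beta}<r<\min\{2,q\}$. Extend $g\in L^q(0,T)$ by zero. For $s<\sigma$ and $x=\sigma-s$,
$$|\cT_\sigma^*g(s)|\le x^{\beta-1}\int_0^x\frac{|g(\sigma+y)|}{y^\beta}\,dy+\sum_{j\ge0}\frac{2^{-j\beta}}{2^jx}\int_{2^jx}^{2^{j+1}x}|g(\sigma+y)|\,dy.$$
Since $\beta r/(r-1)<1$, H\"older's inequality bounds the first term by $K(\mathcal M|g|^r(s))^{1/r}$. The series is at most $K\mathcal Mg(s)$. Therefore
$$|\cT_\sigma^*g|\le K(\mathcal M|g|^r)^{1/r},$$
with $K$ independent of $\sigma$ and $T$. By Lemma \ref{tools}(ii) with $a=q/r$ and $b=2/r$, the map $(g_k)\mapsto(\cT^*_{\sigma_k}g_k)$ is bounded on $L^q(\ell^2)$, uniformly in the times $\sigma_k$. By duality $(u_k)\mapsto(\cT_{\sigma_k}u_k)$ is bounded on $L^p(\ell^2)$. So $M_\infty$ is bounded in terms of $\beta$ and $p$.

(ii) By Lemma \ref{tools}(iii), the kernel $\frac{\sin\pi\beta}\pi(x/y)^\beta/(x+y)$ has norm $\tan\pi\beta$ on $L^2(0,\infty)$. For $0<\sigma<T$, the operator $\cT_\sigma$ is its restriction to $x<\sigma$ and $y<T-\sigma$. By dilation invariance the restriction has the same norm. Since $\cT_\sigma u$ depends only on $\Pi_\sigma u$, we get
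$$M_1^2=1+\sup_\sigma\|\cT_\sigma\|^2=1+\tan^2\pi\beta.$$

(iii) Let $u=\mathbf 1_{(0,T/4)}$. For $T/2\le\sigma<t<T$, formula \eqref{T} gives
\begin{equation}\label{spike}
(\cT_\sigma u)(t)\ge c\,T^\beta(t-\sigma)^{-\beta}.
\end{equation}
If $\beta p\ge1$ this function is not in $L^p$, so $M_1=\infty$.

(iv) Take $u_k=\mathbf 1_{(0,T/4)}$ and $\sigma_k=\frac T2+\frac{(k-1)T}{2n}$ for $1\le k\le n$. If $t>3T/4$, at least $\lceil n/2\rceil$ of the $\sigma_k$ lie below $t$, and the $j$-th nearest of them is within $jT/(2n)$ of $t$. By \eqref{spike},
$$\sum_k|v_k(t)|^2\ge c\,n^{2\beta}\sum_{j\le\lceil n/2\rceil}j^{-2\beta},\qquad\text{whereas}\qquad\sum_k|u_k|^2=n\,\mathbf 1_{(0,T/4)}.$$
Hence $M_n^2\ge c\,n^{2\beta-1}\sum_{j\le\lceil n/2\rceil}j^{-2\beta}$, which gives both bounds.
\end{proof}

We now return to \eqref{state}. The second part of the next result shows that the rank condition in (A1) cannot simply be dropped.

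\begin{corollary}\label{cor}
{\rm(i)} Let {\rm(A1)} hold and $1<p<\infty$. The price for \eqref{state} is finite if $\beta<\min\{\frac12,\frac1p\}$, and infinite if $\beta\ge\frac1p$. In particular, for $p\ge2$ it is finite if and only if $\beta<\frac1p$.

{\rm(ii)} Let $A$ and $B\ne0$ be constant matrices, and let $2\le p<\infty$. The price for \eqref{state} is finite if and only if $\beta<\frac1p$ and the range of $B$ is invariant under $A$.
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{threshold} and Lemma \ref{compare}.

(ii) Suppose that the range $V$ of $B$ is invariant under $A$. Then $\Theta u$ takes values in $V$. Replacing $(\psi,f)$ by $(0,f(t,\psi(t)+\cdot)|_V)$ shows that the price is at most that of the equation restricted to $V$. Extending costs on $V$ by $+\infty$ gives the opposite inequality. The restricted equation satisfies (A1), so (i) applies.

Otherwise there are vectors $\xi,u_0$ with $\xi^\top B=0$ and $\xi^\top ABu_0\ne0$. Suppose that $v$ catches up with the constant control $u_0$ at $\sigma=T/2$. Put $X=\Theta(u_0-v)$ and $z=\xi^\top AX$. Both vanish on $(\sigma,T)$, so the state equation gives
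$$\int_0^\sigma(t-s)^{\beta-1}z(s)\,ds=\xi^\top X(t)=0,\qquad\text{a.e. }t\in(\sigma,T).$$
The integral is analytic in $t>\sigma$, so it vanishes for all such $t$. Its expansion at infinity shows that all moments of $z$ vanish, because no binomial coefficient $\binom{\beta-1}k$ is zero. Thus $z=0$. But $z(t)=\beta^{-1}t^\beta\,\xi^\top ABu_0+O(t^{2\beta})$ near $0$. This contradiction shows that $M_1=\infty$.
\end{proof}

\section{Linear State Feedback.}

In this section and the next, $p=2$. For $L>0$ let $\sD_L$ be the set of data for which $f(t,\cdot)$ is finite and has a $2L$-Lipschitz gradient. It contains the tracking costs $\langle Q(t)(x-r(t)),x-r(t)\rangle$ with $0\le Q(t)\le LI$ and $r\in\sX$. Let $\cP_2(\Theta;L)$ be the price on $\sD_L$.

Write $h=\frac12\nabla_xf$ and suppress $t$. By \cite[Theorem 2.1.5]{Nes} and $f\ge0$,
\begin{equation}\label{smooth}
f(y)\ge f(x)+2\langle h(x),y-x\rangle+\frac1L|h(y)-h(x)|^2,\qquad f(y)\ge\frac1L|h(y)|^2.
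\end{equation}
Since $J_d^*<\infty$ and $h$ is Lipschitz, $h(X)\in\sX$ for every $X\in\sX$. The optimal control solves $u=-\Theta^*h(X)$, in which $\Theta^*$ reads the future of the state. We replace $\Theta^*$ by a causal operator that approximates it with a relative error less than one.

\begin{lemma}\label{verify}
Let $0\le\rho<1$, and let $\cK:\sX\to\sU$ be a bounded causal operator with
\begin{equation}\label{approx}
\|(\Theta^*-\cK)\lambda\|^2\le\rho^2\big(\|\Theta^*\lambda\|^2+L^{-1}\|\lambda\|^2\big),\qquad\lambda\in\sX.
\end{equation}
For each $d\in\sD_L$, the closed loop
\begin{equation}\label{loop}
X=\psi+\Theta u,\qquad u=-\cK h(X)
\end{equation}
has a unique solution. The resulting strategy is causal and has ratio $C=1/(1-\rho^2)$.
\end{lemma}

\begin{proof}
Put $S=L\Theta\cK$ and $\mathcal R(x)=\frac2Lh(x)-x$. Adding the first inequality in \eqref{smooth} to the one with $x$ and $y$ exchanged shows that $\mathcal R$ is nonexpansive. Expanding \eqref{approx} gives $\langle S\lambda,\lambda\rangle\ge-\frac12\|\lambda\|^2$. So $2+S$ is coercive on each of its invariant subspaces $\ker\Pi_\sigma$, and it has a causal inverse. Also $\|(2+S)\lambda\|^2\ge\|S\lambda\|^2+2\|\lambda\|^2$, whence $\|(2+S)^{-1}S\|<1$. The system \eqref{loop} is equivalent to
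$$X=(2+S)^{-1}\big(2\psi-S\mathcal R(X)\big),$$
and the right side is a contraction. If two data agree before $\sigma$, so do their Picard iterates started from $0$. This proves existence, uniqueness and causality.

We have $(C-1)|b|^2+|b-a|^2\ge\rho^2|a|^2$ for all vectors $a,b$. Hence \eqref{smooth} gives
$$Cf(y)-f(x)\ge2\langle h(x),y-x\rangle+\rho^2L^{-1}|h(x)|^2.$$
Let $(X,u)$ solve \eqref{loop}, and put $\lambda=h(X)$. For any control $w$,
\begin{align*}
CJ_d(w)-J_d(u)&\ge C\|w\|^2-\|u\|^2+2\langle\Theta^*\lambda,w-u\rangle+\rho^2L^{-1}\|\lambda\|^2\\
&\ge\rho^2\|\Theta^*\lambda\|^2-\|u+\Theta^*\lambda\|^2+\rho^2L^{-1}\|\lambda\|^2.
\end{align*}
The last expression is nonnegative by \eqref{approx}.
\end{proof}

Define
\begin{equation}\label{kappa}
\kappa(L)=\sup\bigg\{\frac{\|\Pi_\sigma\Theta^*\lambda\|^2}{\|\Pi_\sigma^\perp\Theta^*\lambda\|^2+L^{-1}\|\lambda\|^2}\;:\;0\le\sigma<T,\ \ 0\ne\lambda\in\ker\Pi_\sigma\bigg\}\le L\|\Theta\|^2.
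\end{equation}

\begin{theorem}\label{feedback}
Let $p=2$ and $L>0$, and let $\Theta$ be bounded and causal. Then $\cP_2(\Theta;L)=1+\kappa(L)$. This ratio is attained by a feedback \eqref{loop} in which $\cK$ depends only on $\Theta$ and $L$. The lower bound already holds for the costs $f(t,x)=L\mathbf 1_{[\sigma,T]}(t)|x|^2$, $0\le\sigma<T$.
\end{theorem}

\begin{proof}
Put $\rho^2=\kappa(L)/(1+\kappa(L))$, and give $\sX$ the equivalent Hilbert norm $\|\lambda\|_L^2=\|\Theta^*\lambda\|^2+L^{-1}\|\lambda\|^2$. By \eqref{kappa}, $\|\Pi_\sigma\Theta^*\lambda\|\le\rho\|\lambda\|_L$ for $\lambda\in\ker\Pi_\sigma$. Lemma \ref{tools}(iv) provides a causal $\cK$ satisfying \eqref{approx}. Lemma \ref{verify} then gives the ratio $1+\kappa(L)$.

Conversely, let $0\ne\lambda\in\ker\Pi_\sigma$, and put $\gamma=\|\Pi_\sigma^\perp\Theta^*\lambda\|^2+L^{-1}\|\lambda\|^2$. Consider the data $d_\pm=(\pm\psi,f)$, with $f$ as in the statement and
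$$\psi=-\Pi_\sigma^\perp\big(\Theta\Theta^*\lambda+L^{-1}\lambda\big).$$
The controls $\pm\Theta^*\lambda$ show that $J^*_{d_\pm}\le\|\lambda\|_L^2$. Let $\alpha$ be a causal strategy with ratio $C$, and put $v=\frac12(\alpha(d_+)-\alpha(d_-))$. Then $\Pi_\sigma v=0$. Since $J_{d_-}(u)=J_{d_+}(-u)$, convexity gives $J_{d_+}(v)\le C\|\lambda\|_L^2$. With $X=\psi+\Theta v$, the Cauchy--Schwarz inequality yields
$$\|\lambda\|_L^2=-\langle\psi,\lambda\rangle=\langle v,\Pi_\sigma^\perp\Theta^*\lambda\rangle-\langle X,\lambda\rangle\le\big(\gamma\,J_{d_+}(v)\big)^{1/2}.$$
Hence $C\ge\|\lambda\|_L^2/\gamma=1+\|\Pi_\sigma\Theta^*\lambda\|^2/\gamma$.
\end{proof}

For the Abel equation with $\beta<\frac12$, one feedback serves for all $L$. Write
$$(I_-^\beta\lambda)(t)=\frac1{\Gamma(\beta)}\int_t^\infty(s-t)^{\beta-1}\lambda(s)\,ds.$$

\begin{theorem}\label{explicit}
Let $p=2$ and $\beta<\frac12$. For the Abel equation, the feedback \eqref{law} is well posed and causal, and it has ratio $1/\cos^2(\pi\beta)$ on $\bigcup_L\sD_L$.
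\end{theorem}

\begin{proof}
The law \eqref{law} is \eqref{loop} with $\cK=\cos(\pi\beta)I^\beta$. Extend $\lambda\in\sX$ by zero. Since $\beta<\frac12$, the functions $I^\beta\lambda$ and $I_-^\beta\lambda$ lie in $L^2(\R)$. Their Fourier transforms are $(i\omega)^{-\beta}\hat\lambda$ and $(-i\omega)^{-\beta}\hat\lambda$. As $|e^{\pm i\pi\beta}-\cos\pi\beta|=\sin\pi\beta$,
$$\|I_-^\beta\lambda-\cos(\pi\beta)I^\beta\lambda\|^2_{L^2(\R)}=\sin^2(\pi\beta)\,\|I_-^\beta\lambda\|^2_{L^2(-\infty,T)}.$$
On $(-\infty,0)$ we have $I^\beta\lambda=0$, so this half line contributes at least as much to the left side as to the right. Removing it gives $\|(\Theta^*-\cK)\lambda\|\le\sin(\pi\beta)\|\Theta^*\lambda\|$. Now apply Lemma \ref{verify} with $\rho=\sin\pi\beta$ and any $L$.
\end{proof}

\section{Asymptotics for Large Weights.}

The next result shows that the ratio in Theorem \ref{explicit} cannot be improved, even for quadratic costs. It also measures the loss in the range $\beta>\frac12$ considered in \cite{HLY}.

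\begin{theorem}\label{asym}
For the Abel equation in any dimension, as $L\to\infty$,
$$\cP_2(I^\beta;L)\sim\begin{cases}
\dfrac1{\cos^2\pi\beta},&0<\beta<\frac12,\\[2.5ex]
\dfrac4{\pi^4}\log^2L,&\beta=\frac12,\\[2.5ex]
\dfrac{T^{2\beta-1}}{(2\beta-1)\,\Gamma(\beta)^2\,\sin\frac\pi{2\beta}}\;L^{1-\frac1{2\beta}},&\frac12<\beta<1.
\end{cases}$$
For \eqref{state} under {\rm(A1)}, the same expressions bound the price above and below up to constant factors.
\end{theorem}

\begin{proof}
The last assertion follows from Lemma \ref{compare}. For the first we compute $\kappa(L)$, which does not depend on $n$. Take $n=1$ and move $\sigma$ to the origin. For $\lambda\in L^2(0,\infty)$ with bounded support and for $x,y>0$, put $a(y)=I_-^\beta\lambda(y)$ and $b(x)=I_-^\beta\lambda(-x)$. Then
\begin{equation}\label{ab}
\kappa(L)=\sup_{0<\sigma<T}\ \sup_{\lambda\in L^2(0,T-\sigma)}\frac{\|b\|^2_{L^2(0,\sigma)}}{\|a\|^2+L^{-1}\|\lambda\|^2},\qquad b(x)=\frac{\sin\pi\beta}\pi\int_0^\infty\frac{(x/y)^\beta}{x+y}\,a(y)\,dy.
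\end{equation}
The second formula follows from \eqref{beta}.

\emph{The case $\beta<\frac12$.} The functions $a$ are dense in $L^2(0,T-\sigma)$, because $I^\beta$ is injective. So $\kappa(L)$ increases to $\sup_\sigma\|\cT_\sigma^*\|^2=\tan^2\pi\beta$.

\emph{The case $\beta=\frac12$.} The map $a\mapsto\tilde a(r)=e^{r/2}a(e^r)$ is unitary from $L^2(0,\infty)$ onto $L^2(\R)$. In these variables $\pi\tilde b(s)=\int(1+e^{r-s})^{-1}\tilde a(r)\,dr$. This kernel differs from $\mathbf 1_{\{r<s\}}$ by an integrable function of $s-r$. Therefore
\begin{equation}\label{G}
\|\pi\tilde b-G\|_{L^2(\R)}\le K\|a\|,\qquad G(s)=\int_{-\infty}^s\tilde a(r)\,dr=\int_0^{e^s}\frac{a(y)}{\sqrt y}\,dy.
\end{equation}

Let $\|a\|^2+L^{-1}\|\lambda\|^2\le1$ and $\nu=\sqrt L$. By \eqref{yosida} with time reversed, $a$ is the backward convolution of $a+\lambda/\nu$ with $e_\nu(t)=Le_1(Lt)$. Taking a Dirac mass in \eqref{yosida} shows that $e_1(t)\le(\pi t)^{-1/2}$, so $e_1\in L^{4/3}$. Young's inequality gives $\|a\|_{L^4}\le KL^{1/4}$, and H\"older's inequality gives $|G(s)|\le K(Le^s)^{1/4}$. Thus $G(-\log L)$ and $\|G\|_{L^2(-\infty,-\log L)}$ are bounded. Integration on an interval of length $\ell$ has norm $2\ell/\pi$ in $L^2$. With $\ell=\log(LT)$ we obtain
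$$\|G\|_{L^2(-\infty,\log T)}\le\frac{2\ell}\pi+K\sqrt\ell+K.$$
By \eqref{G}, $\sqrt{\kappa(L)}\le(2\pi^{-2}+o(1))\log L$.

For the opposite bound take $\sigma=T/2$ and $\ell=\log(LT/2)$. Let $\delta>0$, let $\phi\in C_c^\infty(\delta,1)$ have $L^2$ norm $1$, and put $\tilde a(r)=\ell^{-1/2}\phi((r+\log L)/\ell)$. Then $a\in C_c^\infty(0,T/2)$ has norm $1$, and it comes from $\lambda=-I_-^{1/2}a'$ on $(0,\infty)$. By Plancherel's theorem,
$$\|\lambda\|^2\le\|a\|\,\|a'\|\le KLe^{-\delta\ell}.$$
So the denominator in \eqref{ab} tends to $1$. Moreover $\|G\|_{L^2(-\infty,\log\sigma)}=\ell\,\|\int_0^\cdot\phi\|_{L^2(0,1)}$, and the last norm can be made arbitrarily close to $2/\pi$.

\emph{The case $\beta>\frac12$.} We have $\int\lambda=\Gamma(1-\beta)^{-1}\int y^{-\beta}a(y)\,dy$. Hence
$$\frac{x^{\beta-1}}{\Gamma(\beta)}\int\lambda-b(x)=\frac{\sin\pi\beta}\pi\int_0^\infty\frac{(x/y)^{\beta-1}}{x+y}\,a(y)\,dy.$$
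By Lemma \ref{tools}(iii), the right side has $L^2$ norm at most $K\|a\|$. Let $\mu(\tau)$ be the supremum of $(\int\lambda)^2/(\|a\|^2+\|\lambda\|^2)$ over $\lambda\in L^2(0,\tau)$. It increases with $\tau$. Rescaling time by $L^{1/(2\beta)}$ gives
$$\sqrt{\kappa(L)}=\sup_{0<\sigma<T}\bigg(\frac{\sigma^{2\beta-1}L^{1-\frac1{2\beta}}}{(2\beta-1)\Gamma(\beta)^2}\;\mu\big((T-\sigma)L^{\frac1{2\beta}}\big)\bigg)^{1/2}+O(1).$$
It remains to prove that $\mu(\infty)=1/\sin\frac\pi{2\beta}$.

For $s>0$ let $\mu_s$ be the supremum of $(\int e^{-sy}\lambda\,dy)^2/(\|a\|^2+\|\lambda\|^2)$ over all $\lambda$ with bounded support. Put $w_s=I^{1-\beta}(se^{-s\,\cdot})$. Then $\int(1-e^{-sy})\lambda\,dy=\langle w_s,a\rangle$. Also $w_s(y)=s^\beta w_1(sy)$, and $w_1\in L^2(0,\infty)$ because it is bounded and is $O(y^{-\beta})$. So $\|w_s\|\to0$, and $\mu_s\to\mu(\infty)$ as $s\to0$.

In $L^2(0,\infty)^2$, the orthogonal complement of the pairs $(-a,\lambda)$ is the graph $\mathcal G=\{(u,X):X=I^\beta u\}$. Thus $\mu_s$ is the squared distance from $(0,e^{-s\,\cdot})$ to $\mathcal G$. Let $\Xi$ be the outer function in $\operatorname{Re}z>0$ that is positive on $(0,\infty)$ and has $|\Xi(i\omega)|^2=(1+|\omega|^{2\beta})^{-1}$. In terms of Laplace transforms, $\phi\mapsto(z^\beta\Xi\phi,\Xi\phi)$ is an isometry from the Hardy space $H^2$ into $\mathcal G$. It is onto, because for $(u,X)\in\mathcal G$ the function $\hat X/\Xi$ is in the Smirnov class and has square integrable boundary values. The projection of $(0,e^{-s\,\cdot})$ on $\mathcal G$ therefore has norm $\Xi(s)/\sqrt{2s}$, and
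$$\mu_s=\frac{1-\Xi(s)^2}{2s},\qquad\Xi(s)^2=\exp\Big(-\frac{2s}\pi\int_0^\infty\frac{\log(1+\omega^{2\beta})}{s^2+\omega^2}\,d\omega\Big).$$
Letting $s\to0$ and integrating by parts,
\[\mu(\infty)=\frac1\pi\int_0^\infty\frac{\log(1+\omega^{2\beta})}{\omega^2}\,d\omega=\frac{2\beta}\pi\int_0^\infty\frac{\omega^{2\beta-2}}{1+\omega^{2\beta}}\,d\omega=\frac1{\sin\frac\pi{2\beta}}.\qedhere\]
\end{proof}

\section{Impulsive Controls.}

For $p=1$ the martingale inequality of Section 3 fails, and we use the positivity of $e_\nu$ instead. Controls for \eqref{abel} are now finite $\R^n$-valued Borel measures on $[0,T)$, the free term lies in $L^1$, and
$$J_d(u)=|u|([0,T))+\int_0^Tf(t,X(t))\,dt.$$
Give the controls the weak$^*$ topology of $C_0([0,T))^*$. Then $I^\beta$ is continuous into $L^1$ with its weak topology, and \eqref{causal} is a closed condition. So Lemma \ref{finite} remains valid, with the same proof.

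\begin{theorem}\label{one}
For the Abel equation in $\R^n$ with impulsive controls, $\cP_1\le n+1$ for every $\beta\in(0,1)$ and $T>0$.
\end{theorem}

\begin{proof}
Let $d_1,\dots,d_N$ be data, with optimal controls $y_i$ and optimal states $Y_i$. Put $g_i(t)=f_i(t,Y_i(t))$. For $\theta$ in the closed unit ball $\mathbb B$ of $\R^n$, the measure
$$\eta_{i,\theta}=|y_i|+\langle\theta,y_i\rangle+g_i\,dt$$
dominates $g_i\,dt$. Let $F_i(\cdot,\theta)=I^\beta\eta_{i,\theta}$, which is affine in $\theta$. To define the control for $d_j$, put
$$W(t,\theta)=\min\{F_i(t,\theta):\sigma(d_i,d_j)>t\},\qquad0<t<T,$$
and let $i(t,\theta)$ be the least index attaining the minimum. Note that $0\le W\le F_j$.

An index that is admissible at time $t$ is admissible at all earlier times. So for $i=i(t,\theta)$ we have $W\le F_i$ on $(0,t)$, with equality at $t$. Since $e_\nu\ge0$, \eqref{yosida} gives, for a.e.\ $t$,
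\begin{equation}\label{kato}
D_\nu W(t,\theta)\ge D_\nu F_i(t,\theta)=(e_\nu*\eta_{i,\theta})(t)\ge(e_\nu*g_i)(t)\ge0,\qquad i=i(t,\theta).
\end{equation}
By Tonelli's theorem, \eqref{yosida} and $W\le F_j$,
\begin{equation}\label{mass}
\int_0^TD_\nu W\,dt=I^{1-\beta}(e_\nu*W)(T)\le I^{1-\beta}(e_\nu*F_j)(T)=\int_0^Te_\nu*\eta_{j,\theta}\,dt\le J^*_{d_j}+\langle\theta,y_j([0,T))\rangle.
\end{equation}

Let $\E_{\mathbb B}$ and $\E_{\mathbb S}$ denote the averages in $\theta$ over the unit ball and the unit sphere. The last term in \eqref{mass} has average zero over both. By the divergence theorem,
$$Z(t):=n\,\E_{\mathbb S}\big[\theta\,W(t,\theta)\big]=\E_{\mathbb B}\big[\nabla_\theta W(t,\theta)\big]=\E_{\mathbb B}\big[(I^\beta y_{i(t,\theta)})(t)\big].$$
The functions $u^\nu=n\,\E_{\mathbb S}[\theta\,D_\nu W(\cdot,\theta)]$ satisfy $I^\beta u^\nu=e_\nu*Z$. By \eqref{kato} and \eqref{mass}, $\|u^\nu\|_{L^1}\le nJ^*_{d_j}$. A weak$^*$ cluster point as $\nu\to\infty$ is a control $u_j$ with
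$$I^\beta u_j=Z,\qquad|u_j|([0,T))\le nJ^*_{d_j}.$$

For a.e.\ $t$, all admissible data coincide with $d_j$ at time $t$. So the state produced by $u_j$ is $X(t)=\E_{\mathbb B}Y_{i(t,\theta)}(t)$, and $f_j(t,X(t))\le\E_{\mathbb B}\,g_{i(t,\theta)}(t)$ by convexity. Since $e_\nu*g_i\to g_i$ in $L^1$ for each $i$, \eqref{kato} and \eqref{mass} give
$$\int_0^Tf_j(t,X(t))\,dt\le J^*_{d_j}.$$
Hence $J_{d_j}(u_j)\le(n+1)J^*_{d_j}$.

Finally, by \eqref{ultra}, $d_j$ and $d_k$ have the same admissible indices at all times $t<\sigma(d_j,d_k)$. Their functions $Z$ therefore agree there. Applying $I^{1-\beta}$ shows that $u_j=u_k$ on $[0,\sigma(d_j,d_k))$. So the strategy is causal, and Lemma \ref{finite} completes the proof.
\end{proof}

\section{Concluding Remarks.}

For \eqref{abel} with quadratic control cost, no causal strategy is exactly optimal. When $\beta<\frac12$, however, the loss is a fixed factor for all convex costs and state constraints, and for smooth costs it is guaranteed by the feedback \eqref{law}, which uses only the past of the actual trajectory. For general $p$ the two thresholds in Theorem \ref{threshold} have different sources. At $\beta=\frac1p$ a single late correction has infinite cost. At $\beta=\frac12$ many late corrections in orthogonal directions accumulate.

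Two questions remain open here. The first is whether the price is finite in a fixed dimension for $1<p<2$ and $\frac12\le\beta<\frac1p$. Theorem \ref{one} gives a positive answer at the endpoint $p=1$. The second is to find, for $p\ne2$, an explicit feedback that works in the whole range $\beta<\min\{\frac12,\frac1p\}$.

\end{document}
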